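\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A sharp bound for the divergence-free recovery of non-sparse currents with Haar wavelets and Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained by imposing zero divergence in the $\ell_1$-norm minimization of the wavelet coefficients of a current density. The setting is a square of $n$ voxels, the Haar basis on each vector component, the bilinear finite element divergence, and Gaussian measurements. With high probability, $O(s\log^{9/2}(2n/s))$ measurements suffice for the exact and stable recovery of all currents whose stream function is continuous and piecewise bilinear on an unknown partition into $s$ dyadic squares. This order is sharp for the method when $s\geq4$ and $n/s$ exceeds an absolute constant.
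These currents need not be sparse. A single current loop, with about a third of its coefficients non-zero, is recovered exactly from $O(\log^{9/2}n)$ measurements. It requires at least $n/4$ measurements if the constraint is dropped, or if a joint sparsity penalty (the maximum over the two components) is used. In this setting the gain from the constraint is the largest possible, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A current density has to be reconstructed in magneto-encephalography (MEG) from far fewer data than unknowns. Two kinds of prior information are used to fill the gap. One is the modelling assumption that each component of the current has few significant wavelet coefficients \cite{FP}. The other is the conservation of charge, which makes the current divergence-free.

Loris and Verhoeven \cite{LV} combined the two. They kept an ordinary wavelet basis, rather than a divergence-free one \cite{LR}, and gave an algorithm that enforces zero divergence as a linear constraint. They then compared four reconstructions: with and without the constraint, and with a separable or a joint sparsity penalty \cite{FR}. In their experiment the constraint lowered the relative error only from $0.81$ to $0.75$ (separable) and from $0.78$ to $0.71$ (joint). With the separable penalty it also raised the number of non-zero coefficients from $82$ to $9780$. This leaves open how large the benefit of the constraint can be, and whether the loss of sparsity limits it.

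The usual recovery guarantees do not answer these questions, because they ask for at least as many measurements as there are non-zero coefficients. This is so for basis pursuit \cite{CT}, for its analysis form \cite{CENR}, for total variation \cite{NW}, and for joint sparsity under a linear constraint such as zero curl \cite{Fan}. The work closest to ours is that of Genzel, Kutyniok and M\"arz \cite{GKM}. They proved a general upper bound for $\ell_1$-analysis in terms of the Gram matrix of the analysis operator, and showed numerically that counting coefficients can be very misleading. We know of no earlier example in which a local conservation law reduces the number of measurements from linear to polylogarithmic.

In the first part of this paper we give such an example. We work on a flat square of $n$ voxels, with Haar wavelets, the bilinear finite element divergence and a Gaussian measurement matrix. We consider currents whose stream function is continuous and piecewise bilinear on a partition into $s$ dyadic squares. We prove that the constrained method with separable penalty recovers all of them from
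\begin{equation}
m=O\big(s\log^{9/2}(2n/s)\big)
\label{order}
\end{equation}
measurements, with high probability (Theorem~\ref{upper}). The method has no knowledge of the partition. Already for $s=4$ the number of non-zero coefficients can be proportional to $n$.

In the second part we prove lower bounds in the same setting. The order (\ref{order}) is attained by a regular array of current loops, provided $n/s$ exceeds an absolute constant (Theorem~\ref{lower}). For the same currents the three other methods of \cite{LV} need at least $n/4$ measurements, whatever the matrix (Theorem~\ref{others}). Finally, the constrained separable method needs at least of the order of $\log n$ Gaussian measurements for every non-zero divergence-free current (Theorem~\ref{universal}). The constraint can thus save a factor of order $n/\log^{9/2}n$, and never more than one of order $n/\log n$. These results do not cover the Biot-Savart operator or the CDF 4-2 wavelets used in the experiment of \cite{LV}.

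The passage from Gaussian widths to recovery or failure is standard \cite{Gordon,RV,CRPW,ALMT}. What is new is an explicit dual certificate (Lemma~\ref{certificate}), a description of the perturbations which it does not control (Lemma~\ref{structure}), and the matching construction in Theorem~\ref{lower}. The exponent arises as $9/2=3+3/2$. The first term comes from the corners of the partition. The second comes from checkerboard patterns, known in the finite element literature as hourglass modes \cite{FB}, which lead to the $\log^{3/4}$ law of Leighton and Shor \cite{LS}.

We will use the following notation and known results. Logarithms are in base $2$, and $c,C$ are positive absolute constants that may change from line to line. The Gaussian width of a compact set $U$ is $\omega(U)=\E\max_{u\in U}\langle g,u\rangle$, with $g$ a standard Gaussian vector. A $1$-Lipschitz function of $g$ has variance at most $1$, and it deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/2}$. The largest modulus among $k$ standard normal variables has mean at most $C\sqrt{\log 2k}$, and at least $c\sqrt{\log 2k}$ if they are independent.

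A matrix is called Gaussian if its entries are independent standard normal variables. Let $\Gamma$ be Gaussian, $S$ a compact set of unit vectors and $U$ a compact set of vectors of norm at most $r$. Then
\begin{equation}
\min_{x\in S}\max_{u\in U}\langle\Gamma x,u\rangle\geq\omega(U)-r\,\omega(S)-rt
\label{gordon}
\end{equation}
with probability at least $1-e^{-t^2/2}$. This is Gordon's min-max comparison \cite{Gordon} with the process $r\langle g,x\rangle+\langle g',u\rangle$, followed by concentration.

For a finite set $A\subset\mathbb{Z}^2$, let $|\partial A|$ be the number of edges of $\mathbb{Z}^2$ with exactly one end in $A$. One has $|\partial A|\geq4\sqrt{|A|}$. For an array $\xi$ on a $k\times k$ box $\mathbb{B}\subset\mathbb{Z}^2$ we set
\begin{displaymath}
Z(\xi)=\max_{\emptyset\neq A\subseteq\mathbb{B}}\frac{1}{|\partial A|}\Big|\sum_{v\in A}\xi_v\Big|.
\end{displaymath}
The function $Z$ is $\frac14$-Lipschitz. If the $\xi_v$ are independent and standard normal, then
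\begin{equation}
c\log^{3/4}(2k)\leq\E Z(\xi)\leq C\log^{3/4}(2k).
\label{animal}
\end{equation}
This Gaussian form of the Leighton-Shor law is in Ding and Wirth \cite[Theorem~1.6, Proposition~2.2 and equation~(11)]{DW}, who note that a proof is essentially contained in \cite{Tal}. They state it for connected sets. The maximum is the same, because both the sum and $|\partial A|$ are additive over connected components.

\section{Description of the reconstruction problem}

Let $N\geq8$ be a power of two, and divide $\Omega=[0,N]^2$ into $n=N^2$ unit voxels. A current is a field $J=(J_1,J_2)$ that is constant on each voxel. We identify it with a vector in $\mathbb{R}^{2n}$. Its $L^2$-norm is $\|J\|$, and its $L^2$-norm on a square $R$ is $\|J\|_R$.

A grid function is a continuous function that is bilinear on each voxel. The space of divergence-free currents is
\begin{equation}
V=\Big\{J:\ \int_\Omega J\cdot\nabla p=0\ \text{ for all grid functions $p$ vanishing on $\partial\Omega$}\Big\}.
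\label{Vdef}
\end{equation}
We will often use the hat functions
\begin{displaymath}
G_{z,r}(x)=\big(1-|x_1-z_1|/r\big)_+\big(1-|x_2-z_2|/r\big)_+ .
\end{displaymath}
We call $-2\int J\cdot\nabla G_{z,1}$ the divergence of $J$ at the vertex $z$. It is the sum of the two horizontal jumps of $J_1$ and the two vertical jumps of $J_2$ between the four voxels around $z$. The space $V$ is defined by its vanishing at the $(N-1)^2$ interior vertices.

For a grid function $G$ (the stream function), $\curl G$ denotes the voxel average of $(\partial_2G,-\partial_1G)$. It belongs to $V$. Indeed, $(\partial_2G,-\partial_1G)$ is orthogonal to every $\nabla p$ in (\ref{Vdef}). In coordinates centered on a voxel, averaging removes a multiple of $(x_1,-x_2)$, while $\nabla p$ is a constant plus a multiple of $(x_2,x_1)$. These are orthogonal on the voxel.

For a dyadic interval $I$, let $\theta_I$ be $-1$ on its left half, $+1$ on its right half and $0$ elsewhere. A dyadic square $Q=I\times I'$ of side at least $2$ carries the Haar wavelets
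\begin{displaymath}
\psi_Q^1=\frac{\theta_I\otimes1_{I'}}{|I|},\qquad
\psi_Q^2=\frac{1_I\otimes\theta_{I'}}{|I|},\qquad
\psi_Q^3=\frac{\theta_I\otimes\theta_{I'}}{|I|}.
\end{displaymath}
Sums over $Q$ always run over such squares, and $|Q|$ is the area. The orthogonal transform $W$ maps $J$ to the coefficients $w_Q^{i,k}(J)=\int J_i\psi_Q^k$ and the two scaling coefficients $N^{-1}\int J_i$. The same formulas define the coefficients of any square integrable field.

We call $a_Q=w_Q^{1,1}$ and $b_Q=w_Q^{2,2}$ the \emph{longitudinal} coefficients of $Q$, and the other four its \emph{transversal} coefficients. We set
\begin{displaymath}
t_Q=|w_Q^{1,2}|+|w_Q^{1,3}|+|w_Q^{2,1}|+|w_Q^{2,3}|,\qquad T_R(J)=\sum_{Q\subseteq R}t_Q(J).
\end{displaymath}

Given an $m\times2n$ matrix $K$, data $y$ and a noise level $\eta\geq0$, the reconstruction is
\begin{equation}
\hat J\in\arg\min_{\|KJ'-y\|\leq\eta}H(J').
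\label{problem}
\end{equation}
The separable penalty is $H(J)=\|WJ\|_1$. The joint penalty is the sum, over the $n$ scalar basis functions $\psi$, of $\max(|\int J_1\psi|,|\int J_2\psi|)$. We keep the labels of \cite{LV} for the four methods:
\begin{enumerate}
\item[(a)] separable penalty, no further constraint;
\item[(b)] separable penalty, with the constraint $J'\in V$;
\item[(c)] joint penalty, no further constraint;
\item[(d)] joint penalty, with the constraint $J'\in V$.
\end{enumerate}
In \cite{LV} one minimizes $\|KJ'-y\|^2+2\lambda H(J')$, with $\lambda>0$ tuned so that the residual equals $\eta$. Such a minimizer solves (\ref{problem}). We say that a method \emph{recovers} $J$ if $J$ is its only solution for $y=KJ$ and $\eta=0$.

For $1\leq s\leq n$, let $\Sigma_s$ be the set of currents $\curl G$ for which $G$ is continuous on $\Omega$ and bilinear on each square of some partition of $\Omega$ into at most $s$ dyadic squares. We call these squares cells; they may be single voxels. Throughout the paper
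\begin{displaymath}
L=\log(2n/s).
\end{displaymath}
If $\partial_1\partial_2G=\gamma$ on a cell $R$, then $(\partial_2G,-\partial_1G)$ is a constant plus $\gamma(x_1,-x_2)$ there. The coefficients of $\curl G$ are therefore
\begin{equation}
a_Q=-b_Q=\gamma|Q|/4,\qquad t_Q=0\qquad\text{for all }Q\subseteq R.
\label{cell}
\end{equation}
If $\gamma\neq0$, a third of the coefficients inside the cell are non-zero, at every scale.

Our main example is the array of current loops
\begin{equation}
J^\rho=\sum_z\curl G_{z,\rho},\qquad\rho=2^\ell\leq N/2,
\label{loops}
\end{equation}
where $z$ runs over the points of $\Omega$ whose coordinates are both odd multiples of $\rho$. It belongs to $\Sigma_s$ with $s=n/\rho^2$. There are $s/4$ loops, the cells are the dyadic squares of side $\rho$, and $\gamma=\pm\rho^{-2}$ on each cell.

\section{Proof of recovery}
\label{uppersection}

We first show that a divergence-free perturbation cannot lower the penalty unless its transversal coefficients are small. We then bound the Gaussian width of such perturbations.

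\begin{lemma}
\label{certificate}
If $R$ is a dyadic square of side $2^\ell$, then
\begin{equation}
\Big|\sum_{Q\subseteq R}\big(a_Q(h)-b_Q(h)\big)\Big|\leq\frac12T_R(h)+C\ell^{3/2}\|h\|_R
\label{certeq}
\end{equation}
for all $h\in V$.
\end{lemma}
\begin{proof}
For $\ell=0$ the sum is empty. The term $Q=R$ is at most $\sqrt2\|h\|_R$ in modulus. We may therefore assume that $\ell\geq2$ and sum over $Q\subsetneq R$ only. After a translation, $R=[0,\rho]^2$ with $\rho=2^\ell$.

For an interval $I=[t_0,t_1]$ with midpoint $t_*$ we set
\begin{displaymath}
\begin{array}{ll}
D_If=f(t_1)-f(t_0),\qquad&S_If=f(t_1)-2f(t_*)+f(t_0),\\[1mm]
M_If=|I|^{-1}\int_If,&O_If=|I|^{-1}\int f\theta_I .
\end{array}
\end{displaymath}
If $f$ is continuous and affine on both halves of $I$, then $O_If=D_If/4$. The coefficients of $\nabla(f\otimes\chi)$ on $Q=I\times I'$ are
\begin{equation}
\begin{array}{lll}
a_Q=S_If\,M_{I'}\chi,\quad&w_Q^{1,2}=D_If\,O_{I'}\chi,\quad&w_Q^{1,3}=S_If\,O_{I'}\chi,\\[1mm]
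b_Q=M_If\,S_{I'}\chi,&w_Q^{2,1}=O_If\,D_{I'}\chi,&w_Q^{2,3}=O_If\,S_{I'}\chi.
\end{array}
\label{gradcoef}
\end{equation}

For $1\leq j<\ell$, let $f_j(t)=\frac14-\dist(2^{-j}t,\mathbb{Z})$. Let $\chi_j$ be the piecewise linear function on $[0,\rho]$ whose values at the multiples of $2^{j-1}$ are
\begin{displaymath}
0,\ \tfrac32,\ 1,\ \ldots,\ 1,\ \tfrac32,\ 0
\end{displaymath}
(with a single $1$ if $j=\ell-1$). The value $\frac32$ is chosen so that $\chi_j$ has mean $1$ on every dyadic interval of length $2^j$. We apply (\ref{gradcoef}) to $f_j\otimes\chi_j$ on a square of side $2^i$.
\begin{itemize}
\item If $i>j$, then $D_If_j=S_If_j=M_If_j=O_If_j=0$, and all six coefficients vanish.
\item If $i=j$, then $S_If_j=1$ and $D_If_j=M_If_j=O_If_j=0$. Hence $a_Q=1$ and $|w_Q^{1,3}|=|D_{I'}\chi_j|/4\leq\frac14$. The other four coefficients vanish.
\item If $i<j$, both factors are affine on the sides of $Q$, with $|D_If_j|=2^{i-j}$ and $|D_{I'}\chi_j|\leq3\cdot2^{i-j}$. Hence $|w_Q^{1,2}|=|w_Q^{2,1}|\leq\frac34\,4^{i-j}$. The other four coefficients vanish.
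\end{itemize}
Now consider the grid function
\begin{displaymath}
p=\sum_{j=1}^{\ell-1}\big(f_j\otimes\chi_j-\chi_j\otimes f_j\big)
\end{displaymath}
on $R$. By the three cases and their mirror images, $\nabla p$ has $a_Q=1$ and $b_Q=-1$ for every $Q\subsetneq R$. Its transversal coefficients are bounded by
\begin{displaymath}
\max\Big(\frac14,\ 2\cdot\frac34\sum_{k\geq1}4^{-k}\Big)=\frac12 .
\end{displaymath}
Its coefficients on $R$ itself vanish. So does its mean over $R$, because $f_j$ and $\chi_j$ each take equal values at $0$ and $\rho$. Parseval's identity on $R$ gives
\begin{equation}
\Big|\int_Rh\cdot\nabla p-\sum_{Q\subsetneq R}\big(a_Q(h)-b_Q(h)\big)\Big|\leq\frac12T_R(h).
\label{parseval}
\end{equation}

It remains to bound the integral, which depends only on the boundary values of $p$. Set $F=\frac14\sum_j\chi_j$ and $d(t)=\min(t,\rho-t)$. Then $p=F(x_2)$ on the vertical sides of $R$ and $p=-F(x_1)$ on the horizontal sides. We have $0\leq F\leq\ell$. As $|\chi_j'|\leq3\cdot2^{-j}$, and $\chi_j'=0$ where $d>2^j$, we also have $d\,|F'|\leq C$. With $d_i=d(x_i)$ we define
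\begin{displaymath}
\tilde q(x)=\frac{d_2F(x_2)-d_1F(x_1)}{d_1+d_2},
\end{displaymath}
and $\tilde q=0$ at the four corners. This function equals $p$ on $\partial R$, and it satisfies $|\tilde q|\leq\ell$ and $|\nabla\tilde q|\leq C\ell/(d_1+d_2)$.

Let $q$ be the grid function that agrees with $\tilde q$ at the vertices. Using the first bound on the four corner voxels and the second bound elsewhere, we find $|\nabla q|\leq C\ell/(1+d_1+d_2)$. Hence
\begin{displaymath}
\int_R|\nabla q|^2\leq C\ell^2\int_{[0,\rho]^2}\frac{\dd x}{(1+x_1+x_2)^2}\leq C\ell^3 .
\end{displaymath}
The function $p-q$ vanishes on $\partial R$, so its extension by zero may be used in (\ref{Vdef}). It follows that $|\int_Rh\cdot\nabla p|=|\int_Rh\cdot\nabla q|\leq C\ell^{3/2}\|h\|_R$. Together with (\ref{parseval}) this proves the lemma.
\end{proof}

The factor $\frac12$ in (\ref{certeq}) is smaller than $1$. This is what allows the transversal coefficients to outweigh the longitudinal ones.

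\begin{lemma}
\label{growth}
There is an absolute constant $C_1$ such that
\begin{displaymath}
\|W(J_0+h)\|_1-\|WJ_0\|_1\geq\frac12T_\Omega(h)-C_1\sqrt{sL^3}\,\|h\|
\end{displaymath}
for all $J_0\in\Sigma_s$ and all $h\in V$.
\end{lemma}
\begin{proof}
Let $R$ be a cell of $J_0$, of side $2^{\ell_R}$. By (\ref{cell}) and Lemma~\ref{certificate}, the squares $Q\subseteq R$ contribute at least
\begin{displaymath}
\sgn(\gamma)\sum_{Q\subseteq R}\big(a_Q(h)-b_Q(h)\big)+T_R(h)\geq\frac12T_R(h)-C\ell_R^{3/2}\|h\|_R
\end{displaymath}
to the left hand side. They carry $2(|R|-1)$ coefficients. At most $2s$ coefficients are therefore not attached to a cell, and for $h$ these have $\ell_1$-norm at most $\sqrt{2s}\,\|h\|$. This bounds their contribution to the left hand side, and also the difference $T_\Omega(h)-\sum_RT_R(h)$.

We have $2\ell_R\leq\log(n/s)+\log_+(s|R|/n)$, and $(\log_+t)^3\leq Ct$ for $t>0$. As $\sum_R|R|=n$, this gives $\sum_R\ell_R^3\leq CsL^3$. We sum over the cells and apply the Cauchy-Schwarz inequality.
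\end{proof}

The transversal coefficients do not determine the longitudinal ones, because a checkerboard pattern remains free at every scale. To describe it, let $P$ be a dyadic square of side at least $4$. For each of its four children $Q$, let $\varepsilon_Q$ be the sign of $\psi_P^3$ on $Q$. For a given current we define $\mu_P$, $\alpha_Q$ and $\beta_Q$ by
\begin{equation}
\begin{array}{l}
\displaystyle\mu_P=\frac18\sum_{Q\text{ child of }P}\varepsilon_Q(a_Q-b_Q),\\[5mm]
a_Q=\frac14a_P+\varepsilon_Q\mu_P+\alpha_Q,\qquad b_Q=\frac14b_P-\varepsilon_Q\mu_P+\beta_Q .
\end{array}
\label{mudef}
\end{equation}
We write $P\sim P'$ for two such squares of equal size with a common side.

\begin{lemma}
\label{structure}
If $h\in V$ and $R$ is a dyadic square, then the quantities (\ref{mudef}) of $h$ satisfy
\begin{displaymath}
\sum_{Q\subsetneq R}\big(|\alpha_Q|+|\beta_Q|\big)+\sum_{\substack{P,P'\subseteq R\\ P\sim P'}}|\mu_P-\mu_{P'}|\leq C\,T_R(h).
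\end{displaymath}
\end{lemma}
\begin{proof}
We start with a current $u$ on a square $P$ of side $4$, whose transversal coefficients and interior divergences all vanish. Then
\begin{displaymath}
u_1=\text{const}+a_P\psi_P^1+\sum_Qa_Q\psi_Q^1,\qquad u_2=\text{const}+b_P\psi_P^2+\sum_Qb_Q\psi_Q^2,
\end{displaymath}
with sums over the four children. The divergence at the center of a child is $2(a_Q+b_Q)$, so $b_Q=-a_Q$. At the midpoint of the common side of two children $Q,Q'$ the divergence is
\begin{displaymath}
\begin{array}{ll}
a_P-(a_Q+a_{Q'})+(b_Q+b_{Q'})\quad&\text{if they lie side by side,}\\
b_P-(b_Q+b_{Q'})+(a_Q+a_{Q'})&\text{if one lies above the other.}
\end{array}
\end{displaymath}
Hence $a_Q+a_{Q'}$ equals $a_P/2$ in the first case and $-b_P/2$ in the second. Summing over the four children in both ways gives $a_P=-b_P$. So $a_Q-a_P/4$ changes sign between adjacent children, and $\alpha_Q=\beta_Q=0$.

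Next, let $u$ have the same properties on $P\cup P'$, where $P=[0,4]^2$ and $P'=[4,8]\times[0,4]$. Let $Q\subset P$ and $Q'\subset P'$ be the two children that meet at the vertex $(4,1)$, or the two that meet at $(4,3)$. The divergence at that vertex is $\text{const}-(a_Q+a_{Q'})+(b_Q+b_{Q'})$, with the same constant in both cases. Since $\varepsilon_{Q'}=-\varepsilon_Q$, the number
\begin{displaymath}
a_Q+a_{Q'}=\tfrac14(a_P+a_{P'})+\varepsilon_Q(\mu_P-\mu_{P'})
\end{displaymath}
is the same for $\varepsilon_Q=1$ and $\varepsilon_Q=-1$. Hence $\mu_P=\mu_{P'}$. Vertical neighbours are treated by exchanging the axes.

A linear form that vanishes on the common kernel of finitely many others is a linear combination of them. For an arbitrary current on $P$, the numbers $\alpha_Q$ and $\beta_Q$ are therefore fixed linear combinations of its transversal coefficients and interior divergences. The same holds for $\mu_P-\mu_{P'}$ on $P\cup P'$.

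Now let $h\in V$, let $P\subseteq R$ have any side $4\delta\geq4$, and set
\begin{displaymath}
\tau_P=\sum_{Q\subseteq P}\frac{|Q|}{|P|}\,t_Q(h).
\end{displaymath}
Let $\bar h$ be obtained by averaging $h$ over the dyadic squares of side $\delta$, and set $u(x)=\delta\bar h(\delta x)$. On the square $P/\delta$ of side $4$ and its children, $u$ has the same wavelet coefficients as $h$ has on $P$ and its children. The transversal ones among them are bounded by $4\tau_P$. The divergence of $u$ at an interior vertex $z/\delta$ is
\begin{displaymath}
-2\int\bar h\cdot\nabla G_{z,\delta}=2\int(h-\bar h)\cdot\nabla G_{z,\delta},
\end{displaymath}
because $h\in V$. The expansion of $h-\bar h$ involves only squares $Q$ of side at most $\delta$, and $G_{z,\delta}$ is bilinear on these. By (\ref{gradcoef}), the only coefficients of $\nabla G_{z,\delta}$ that can be non-zero there are $w_Q^{1,2}$ and $w_Q^{2,1}$, of modulus at most $|Q|/(4\delta^2)$. The divergences of $u$ inside $P/\delta$ are thus bounded by $C\tau_P$. In the same way, those inside $(P\cup P')/\delta$ are bounded by $C(\tau_P+\tau_{P'})$. We conclude that
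\begin{displaymath}
|\alpha_Q|+|\beta_Q|\leq C\tau_P\quad(Q\text{ a child of }P),\qquad|\mu_P-\mu_{P'}|\leq C(\tau_P+\tau_{P'}).
\end{displaymath}
Each square has at most four neighbours, and $\sum_{P\subseteq R}\tau_P\leq\frac43T_R(h)$. This proves the lemma.
\end{proof}

At each scale it is the total variation of the checkerboard amplitude that is controlled. The next lemma, a standard use of the coarea formula, connects this with (\ref{animal}).

\begin{lemma}
\label{coarea}
If $\xi$ and $\mu$ are real arrays on a $k\times k$ box $\mathbb{B}$, then
\begin{displaymath}
\Big|\sum_v\xi_v\mu_v\Big|\leq9Z(\xi)\sum_{v\sim v'}|\mu_v-\mu_{v'}|+\sqrt2\,\Big|\frac1k\sum_v\xi_v\Big|\,\|\mu\|,
\end{displaymath}
where $v\sim v'$ runs over the edges inside $\mathbb{B}$.
\end{lemma}
\begin{proof}
Let $A\subset\mathbb{B}$ have at most $k^2/2$ points, and let $i(A)$ be the number of its boundary edges inside $\mathbb{B}$. We claim that $|\partial A|\leq9\,i(A)$. If $A$ contains no full row or column, then each row or column that meets $A$ has at least one inner boundary edge and at most two outer ones. If $A$ contains a full row, then at least $k/2$ columns meet both $A$ and its complement. In that case $i(A)\geq k/2$, while there are at most $4k$ outer edges. A full column is treated in the same way.

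Let $\bar\mu$ be a median of $\mu$, and write
\begin{displaymath}
\mu-\bar\mu=\int_0^\infty\big(1_{\{\mu>\bar\mu+t\}}-1_{\{\mu<\bar\mu-t\}}\big)\,\dd t .
\end{displaymath}
The claim applies to all these level sets, and their values of $i(A)$ integrate to $\sum_{v\sim v'}|\mu_v-\mu_{v'}|$. This gives the first term. At least half of the entries have $|\mu_v|\geq|\bar\mu|$, so $|\bar\mu|\leq\sqrt2\|\mu\|/k$. This gives the second term.
\end{proof}

\begin{lemma}
\label{width}
For $\tau\geq0$, let $\mathcal{S}_\tau=\{h\in V:\ \|h\|=1,\ T_\Omega(h)\leq\tau\}$. Then
\begin{displaymath}
\omega(\mathcal{S}_\tau)\leq C\tau L^{3/4}+C\sqrt{sL}
\end{displaymath}
for all $1\leq s\leq n$.
\end{lemma}
\begin{proof}
Let $\ell\geq1$ be the smallest integer with $4^\ell\geq n/s$. Then $\ell\leq L$, and $\Omega$ splits into at most $s$ dyadic squares of side $2^\ell$. Fix one of them, $R$. Let $g$ be a standard Gaussian current, so that its coefficients in the Haar basis of $R$ are independent and standard normal.

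We first construct non-negative random variables $Y,Y'$, depending only on $g|_R$, such that
\begin{equation}
\int_Rg\cdot h\leq Y\,T_R(h)+Y'\|h\|_R\quad\text{for all }h\in V,
\label{local}
\end{equation}
with $\E Y\leq C\ell^{3/4}$ and $\E Y'\leq C\ell^{1/2}$. We expand the integral in the Haar basis of $R$. The two scaling coefficients contribute a term of bounded mean to $Y'$. The transversal coefficients contribute to $Y$ the largest modulus of at most $2\cdot4^\ell$ standard normal variables, whose mean is at most $C\sqrt\ell$.

For the longitudinal coefficients we introduce
\begin{displaymath}
\tilde a_Q=\sum_{Q'\subseteq Q}\frac{|Q'|}{|Q|}a_{Q'}(g),\qquad
\tilde b_Q=\sum_{Q'\subseteq Q}\frac{|Q'|}{|Q|}b_{Q'}(g).
\end{displaymath}
These are centered normal variables of variance at most $\frac43$. Moreover $a_Q(g)=\tilde a_Q-\frac14\sum_{Q'}\tilde a_{Q'}$, where the sum is over the children of $Q$ and is omitted if $Q$ has side $2$. The same holds for $b_Q(g)$. Summation by parts and (\ref{mudef}) show that the longitudinal part of the integral is
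\begin{equation}
\tilde a_Ra_R(h)+\tilde b_Rb_R(h)+\sum_{Q\subsetneq R}\big(\tilde a_Q\alpha_Q+\tilde b_Q\beta_Q\big)+\sum_{P\subseteq R}\xi_P\mu_P,
\label{parts}
\end{equation}
where $\xi_P=\sum_{Q\text{ child of }P}\varepsilon_Q(\tilde a_Q-\tilde b_Q)$. The first two terms add a variable of bounded mean to $Y'$. By Lemma~\ref{structure}, the first sum adds $C\max_Q\max(|\tilde a_Q|,|\tilde b_Q|)$ to $Y$, and this has mean at most $C\sqrt\ell$.

In the last sum of (\ref{parts}) we group the squares by their side $2^j$, with $2\leq j\leq\ell$. For fixed $j$, the $\xi_P$ form an array $\xi^{(j)}$ of side $2^{\ell-j}$. Its entries are independent centered normal variables with a common variance of at most $\frac{32}3$. Set $Z_j=Z(\xi^{(j)})$ and $\zeta_j=2^{j-\ell}\sum_P\xi^{(j)}_P$. Since $\sum_P\mu_P^2\leq\|h\|_R^2$, Lemmas~\ref{structure} and~\ref{coarea} give
\begin{displaymath}
\sum_{P\subseteq R}\xi_P\mu_P\leq C\big(\max_jZ_j\big)T_R(h)+C\Big(\sum_j\zeta_j^2\Big)^{1/2}\|h\|_R .
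\end{displaymath}
Both $Z_j$ and $\zeta_j$ have bounded variance. Hence $\E(\sum_j\zeta_j^2)^{1/2}\leq C\sqrt\ell$, and by (\ref{animal})
\begin{displaymath}
\E\max_jZ_j\leq\max_j\E Z_j+\Big(\sum_j\operatorname{Var}Z_j\Big)^{1/2}\leq C\ell^{3/4}.
\end{displaymath}
This establishes (\ref{local}).

We now combine the squares $R$. By Markov's inequality there is an absolute constant $C_2$ for which the closed set
\begin{displaymath}
\mathcal{C}_R=\Big\{g|_R:\ \int_Rg\cdot h\leq C_2\ell^{3/4}T_R(h)+C_2\ell^{1/2}\|h\|_R\ \text{ for all }h\in V\Big\}
\end{displaymath}
has probability at least $\frac12$. The distance $d_R$ from $g|_R$ to $\mathcal{C}_R$ has variance at most $1$ and vanishes with probability at least $\frac12$. Hence $(\E d_R)^2\leq2$ and $\E d_R^2\leq3$. For every $g$, the inequality defining $\mathcal{C}_R$ holds after adding $d_R\|h\|_R$ to its right hand side. Summing over $R$ we obtain
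\begin{displaymath}
\langle g,h\rangle\leq C_2\ell^{3/4}T_\Omega(h)+\Big(\sum_R\big(C_2\ell^{1/2}+d_R\big)^2\Big)^{1/2}\|h\|
\end{displaymath}
for all $h\in V$. We take the maximum over $\mathcal{S}_\tau$ and then the expectation.
\end{proof}

\begin{theorem}
\label{upper}
There is an absolute constant $C$ with the following property. Let $1\leq s\leq n$, and let $K$ be a Gaussian matrix with
\begin{displaymath}
m\geq C\,s\log^{9/2}(2n/s)
\end{displaymath}
rows. Then, with probability at least $1-e^{-m/32}$, method (b) recovers every current in $\Sigma_s$. On the same event, for all $J\in V$ and all $y,\eta$ with $\|KJ-y\|\leq\eta$, every solution $\hat J$ of method (b) satisfies
\begin{equation}
\|\hat J-J\|\leq\frac{8\eta}{\sqrt m}+\inf_{J_0\in\Sigma_s}\frac{\|W(J-J_0)\|_1}{\sqrt{sL^3}} .
\label{stable}
\end{equation}
\end{theorem}
\begin{proof}
Set $\tau=(2C_1+4)\sqrt{sL^3}$. By Lemma~\ref{width}, $\omega(\mathcal{S}_\tau)$ is at most a constant times $\sqrt s\,L^{9/4}$. It is therefore at most $\sqrt m/4$ if the constant in the theorem is large enough. The unit ball of $\mathbb{R}^m$ has width at least $\sqrt{2m/\pi}\geq\frac34\sqrt m$. Inequality (\ref{gordon}) with $t=\sqrt m/4$ shows that
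\begin{equation}
\|Kh\|\geq\sqrt m/4\qquad\text{for all }h\in\mathcal{S}_\tau,
\label{escape}
\end{equation}
with probability at least $1-e^{-m/32}$.

Assume (\ref{escape}). Let $h=\hat J-J\in V$, take $J_0\in\Sigma_s$, and set $\Delta=\|W(J-J_0)\|_1$. As $J$ is feasible, we have $\|Kh\|\leq2\eta$ and
\begin{displaymath}
\|W(J_0+h)\|_1\leq\|W\hat J\|_1+\Delta\leq\|WJ\|_1+\Delta\leq\|WJ_0\|_1+2\Delta .
\end{displaymath}
Lemma~\ref{growth} gives $T_\Omega(h)\leq2C_1\sqrt{sL^3}\|h\|+4\Delta$. If $\|h\|>\Delta/\sqrt{sL^3}$, it follows that $h/\|h\|\in\mathcal{S}_\tau$, and (\ref{escape}) yields $\|h\|\leq8\eta/\sqrt m$. This proves (\ref{stable}). Recovery is the case $J\in\Sigma_s$ and $\eta=0$.
\end{proof}

\section{Proof of the lower bounds}
\label{lowersection}

For a fixed current $J\in V$, we write $\Phi(h)$ for the one-sided derivative of $\|W(J+th)\|_1$ at $t=0$. It has one term for each coefficient $w$, equal to $\sgn(w(J))\,w(h)$ if $w(J)\neq0$ and to $|w(h)|$ otherwise. In particular $\Phi$ is convex and positively homogeneous, and each term is at most $|w(h)|$.

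\begin{lemma}
\label{failure}
Let $h_0\in V$, let $U\subset V$ be finite, and let $r>0$. Suppose that $\|h_0\|\leq r$, and that
\begin{displaymath}
\|u\|\leq r\quad\text{and}\quad\Phi(h_0)+\Phi(u)<0\qquad\text{for all }u\in U.
\end{displaymath}
If $K$ is Gaussian and $m\leq m_0\leq(\omega(U)/4r)^2$, then with probability at least $1-2e^{-m_0/2}$ the current $J$ is not a solution of method (b) for $y=KJ$ and $\eta=0$.
\end{lemma}
\begin{proof}
We apply (\ref{gordon}) to $\Gamma=K^T$, with $S$ the unit sphere of $\mathbb{R}^m$ and $t=\sqrt{m_0}$. As $\omega(S)\leq\sqrt m$, we get $\max_{u\in U}\langle x,Ku\rangle\geq2r\sqrt{m_0}$ for all unit vectors $x$, except with probability $e^{-m_0/2}$. This means that the convex hull of $KU$ contains the centered ball of radius $2r\sqrt{m_0}$. By concentration, $-Kh_0$ lies in this ball except with probability $e^{-m_0/2}$. There is then a $u$ in the convex hull of $U$ with $K(h_0+u)=0$. As $\Phi(h_0+u)<0$, a small step from $J$ in the direction $h_0+u$ is feasible and lowers the penalty.
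\end{proof}

We now show that both sources of logarithms in Section~\ref{uppersection} are really present.

\begin{theorem}
\label{lower}
There are absolute constants $\rho_0$ and $c>0$ with the following property. Let $\rho$ be a power of two with $\rho_0\leq\rho\leq N/2$, and set
\begin{displaymath}
s=n/\rho^2,\qquad m_0=c\,s\log^{9/2}(2n/s).
\end{displaymath}
If $K$ is a Gaussian matrix with $m\leq m_0$ rows, then with probability at least $1-2e^{-m_0/2}$ method (b) does not recover $J^\rho$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{failure} for $J=J^\rho$, where $\rho=2^\ell$ and $\ell$ is large.

The direction $h_0$ flattens the tip of each hat function at all scales. Let $z$ be a center in (\ref{loops}), and let $e_j=\curl G_{z,2^j}$ for $1\leq j\leq\ell$. The support of $e_j$ consists of four dyadic squares of side $2^j$. On each of them $G_{z,2^j}$ is bilinear, with mixed derivative $\pm4^{-j}$ of the same sign as that of $G_{z,\rho}$. By (\ref{cell}), each of the $j$ scales inside each of these four squares contributes $-\frac12$ to $\Phi(-e_j)$.

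Each component of $e_j$ has mean zero, $L^1$-norm at most $2\cdot2^j$, and modulus at most $2^{-j}$. Its coefficients on the squares of side $2^i>2^j$, taken over both components, therefore have $\ell_1$-norm at most $12\cdot2^{j-i}$. We find
\begin{displaymath}
\Phi(-e_j)\leq-2j+12,\qquad|\langle e_j,e_{j'}\rangle|\leq4\cdot2^{-|j-j'|}.
\end{displaymath}
Let $h_0$ be the sum of the $-e_j$ over all $j$ and all $s/4$ centers. Different centers give disjoint supports. For $\ell\geq22$ we obtain
\begin{equation}
\Phi(h_0)\leq\frac s4\big(12\ell-\ell(\ell+1)\big)\leq-\frac{s\ell^2}8,\qquad\|h_0\|^2\leq3s\ell .
\label{tip}
\end{equation}

The set $U$ is made of patches of checkerboard. Let $k=2^{\lfloor\ell/2\rfloor}$ and divide $\Omega$ into dyadic blocks of side $2k$. Each block lies in a cell, and their number is $\nu=n/(4k^2)\geq s\rho/4$. We use coordinates in which a given block is $[0,2k]^2$. For a non-empty set $A\subseteq\{1,\ldots,k-1\}^2$ we put
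\begin{displaymath}
G_A=\sum_{v\in A}(-1)^{v_1+v_2}G_{2v,2},\qquad u_A=\curl G_A .
\end{displaymath}
The current $u_A$ is supported in the block, on an area of at most $16|A|$. Its components are bounded by $1$, so that
\begin{equation}
\|u_A\|^2\leq32|A|\leq2|\partial A|^2 .
\label{patchnorm}
\end{equation}

For $v\in\{0,\ldots,k-1\}^2$, let $Q_v=2v+[0,2]^2$, and let $n_A(v)$ be the number of corners of $Q_v$ in $2A$. As $G_A$ is bilinear on $Q_v$, formula (\ref{cell}) gives
\begin{equation}
a_{Q_v}(u_A)=-b_{Q_v}(u_A)=(-1)^{v_1+v_2}\,n_A(v)/4,\qquad t_{Q_v}(u_A)=0 .
\label{patchcoef}
\end{equation}
Each point of $2A$ is a corner of two even and two odd squares, so $\sum_va_{Q_v}(u_A)=0$. The signs of $a_{Q_v}(J^\rho)$ and $b_{Q_v}(J^\rho)$ are constant in the block. The squares of side $2$ therefore contribute zero to $\Phi(\pm u_A)$.

Call $Q_v$ mixed if $0<n_A(v)<4$. At least two sides of a mixed square correspond to boundary edges of $A$, and each edge belongs to two squares. There are thus at most $|\partial A|$ mixed squares. The integral of $\partial_1G_A$ over $Q_v$ is the sum of the two right corner values minus the sum of the two left corner values, and similarly for $\partial_2G_A$. Each component of $\int_{Q_v}u_A$ is therefore zero if $Q_v$ is not mixed, and at most $2$ in modulus otherwise.

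Wavelets of side $2^i\geq4$ are constant on each $Q_v$. The coefficients of $u_A$ at that scale consequently have $\ell_1$-norm at most $12\cdot2^{-i}|\partial A|$. The scaling coefficients vanish. Summing over $i\geq2$ we get
\begin{equation}
\Phi(\pm u_A)\leq6|\partial A| .
\label{patchcost}
\end{equation}

For a standard Gaussian current $g$, the variables
\begin{displaymath}
\xi_v=(-1)^{v_1+v_2}\big(a_{Q_v}(g)-b_{Q_v}(g)\big)/\sqrt2
\end{displaymath}
are independent and standard normal. They are also independent of the coefficients of $g$ at coarser scales. By (\ref{patchcoef}),
\begin{displaymath}
\E\big[\langle g,u_A\rangle\,\big|\,\xi\big]=\sqrt2\sum_v\xi_v\,n_A(v)/4 .
\end{displaymath}
Since $n_A(v)/4=1_A(v)$ unless $Q_v$ is mixed, this differs from $\sqrt2\sum_{v\in A}\xi_v$ by at most $\sqrt2\,|\partial A|\max_v|\xi_v|$. Jensen's inequality and (\ref{animal}) now give
\begin{equation}
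\E\max_A\frac{|\langle g,u_A\rangle|}{|\partial A|}\geq c\,\ell^{3/4}-C\ell^{1/2}\geq\frac c2\,\ell^{3/4}
\label{patchwidth}
\end{equation}
for $\ell$ large enough.

Let $U$ consist of all currents
\begin{displaymath}
u=\frac{s\ell^2}{50\nu}\sum_{\text{blocks}}\pm\frac{u_A}{|\partial A|},
\end{displaymath}
where a sign and a set $A$ are chosen freely in each block. By (\ref{patchcost}) and (\ref{tip}), $\Phi(u)\leq6s\ell^2/50<-\Phi(h_0)$. By (\ref{patchnorm}) and $\nu\geq s2^\ell/4$,
\begin{displaymath}
\|u\|^2\leq\frac{2s^2\ell^4}{2500\,\nu}\leq\frac{8s\ell^4}{2500\cdot2^\ell}\leq3s\ell .
\end{displaymath}
The width is additive over the blocks, so (\ref{patchwidth}) gives $\omega(U)\geq c\,s\ell^{11/4}$. Lemma~\ref{failure} thus applies with $r=\sqrt{3s\ell}$, and $(\omega(U)/4r)^2\geq c\,s\ell^{9/2}$. As $L=2\ell+1$, this proves the theorem.
\end{proof}

The other three methods fail on the same currents by a dimension count.

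\begin{theorem}
\label{others}
Let $\rho$ be a power of two with $4\leq\rho\leq N/2$. If $K$ is any matrix with $m<n/4$ rows, then none of the methods (a), (c) and (d) recovers $J^\rho$.
\end{theorem}
\begin{proof}
The cells of $J^\rho$ contain $(n-s)/3$ squares $Q$ in total, where $s=n/\rho^2\leq n/16$. Let $X_1$ be the space of currents in which only the longitudinal coefficients of these squares may be non-zero. Let $X_2$ be the larger space in which $w_Q^{1,2}$ and $w_Q^{2,1}$ may be non-zero on these squares as well.

By (\ref{cell}), the separable penalty is affine on $J^\rho+X_1$ near $J^\rho$. Each of the pairs $(w_Q^{1,1},w_Q^{2,1})$ and $(w_Q^{1,2},w_Q^{2,2})$ of $J^\rho$ has exactly one non-zero entry. The joint penalty is therefore affine on $J^\rho+X_2$ near $J^\rho$. Moreover
\begin{displaymath}
\dim X_1=\tfrac23(n-s)\geq\frac n4,\qquad\dim(X_2\cap V)\geq\tfrac43(n-s)-(N-1)^2\geq\frac n4 .
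\end{displaymath}
So $\ker K$ contains a non-zero $h\in X_1$, which we use for (a), and a non-zero $h\in X_2\cap V$, which we use for (c) and (d). For small $t>0$ both currents $J^\rho\pm th$ are feasible, and one of them has a penalty no larger than that of $J^\rho$.
\end{proof}

The last bound holds for every divergence-free current.

\begin{theorem}
\label{universal}
There is an absolute constant $c>0$ with the following property. Let $J\in V$ be non-zero, and set
\begin{displaymath}
\kappa=\|WJ\|_1^2/\|J\|^2,\qquad m_0=c\,\kappa\log(4n/\kappa).
\end{displaymath}
If $K$ is a Gaussian matrix with $m\leq m_0$ rows, then with probability at least $1-2e^{-m_0/2}$ method (b) does not recover $J$.
\end{theorem}
\begin{proof}
We have $1\leq\kappa\leq2n$, so $k=\lceil\kappa/8\rceil$ satisfies $k\leq\min(\kappa,n/4)$. If $z$ is the center of a dyadic square $Q$ of side $2$, then $\curl G_{z,1}=(-\psi_Q^2,\psi_Q^1)$. This gives $n/4$ elements of $V$ with disjoint supports. Let $U$ be the set of signed sums of $k$ distinct ones. Then $\Phi(u)\leq\|Wu\|_1=2k$ and $\|u\|^2=2k$ on $U$. By forming $k$ groups of $\lfloor n/4k\rfloor$ squares, and choosing the best square and sign in each group, we find $\omega(U)\geq c\,k\sqrt{\log(n/2k)}$.

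The direction $h_0=-3kJ/\|WJ\|_1$ has $\Phi(h_0)=-3k$ and $\|h_0\|=3k/\sqrt\kappa\leq3\sqrt k$. We apply Lemma~\ref{failure} with $r=3\sqrt k$, and note that $k\log(n/2k)\geq c\,\kappa\log(4n/\kappa)$.
\end{proof}

\section{Discussion}

\begin{itemize}

\item
Theorem~\ref{upper} is sharp for every $s$ with $4\leq s\leq n/\rho_0^2$. Indeed, let $s'$ be the largest power of four not exceeding $s$, and let $\rho=\sqrt{n/s'}$. Then $J^\rho\in\Sigma_s$, and Theorem~\ref{lower} applies with $s'>s/4$.

\item
Theorem~\ref{universal} shows that method (b) always needs at least of the order of $\log n$ Gaussian measurements for a non-zero current. Method (a) never needs more than $2n$. The gain from the constraint is therefore $O(n/\log n)$.

\item
Suppose that $J\in V$ has $k$ non-zero coefficients, all of the same modulus up to a fixed factor. Then $\kappa$ is of order $k$, and the bound of Theorem~\ref{universal} matches the order $k\log(4n/k)$ that suffices for method (a) \cite{CT,RV}. For such currents the constraint saves at most a constant factor. The large gain found here occurs for currents with many small coefficients, which the constraint ties to a few large ones.

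\item
The spaces of currents $\curl G$, with $G$ bilinear on all dyadic squares of a given side, are nested. In an orthonormal basis adapted to this chain, $J^\rho$ has at most $(\sqrt s+1)^2$ non-zero coefficients. Basis pursuit in that basis recovers it from $O(sL)$ Gaussian measurements. Ordinary Haar wavelets with an explicit constraint, as in the approach of \cite{LV}, exceed this bound by a factor of order $L^{7/2}$ only.

\item
The proofs use the Haar basis and the discretization (\ref{Vdef}), in particular to obtain a factor smaller than $1$ in Lemma~\ref{certificate}. We do not know whether that lemma has an analogue for smoother wavelets. We have not estimated the constants, and the value of $\rho_0$ given by the proof is large. The results describe what the reconstruction methods can achieve on fine grids. They do not predict the errors of the MEG experiment in \cite{LV}.

\end{itemize}

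\section{Application to a single current loop}

We end with the simplest case, the single loop $J=J^{N/2}$ that fills the square. Here $s=4$, and by (\ref{cell}) at least $\frac23(n-4)$ of the $2n$ coefficients of $J$ are non-zero. Theorems~\ref{upper}, \ref{lower} and~\ref{others} give the orders in Table~\ref{resulttable}. The upper bounds of order $n$ hold because a Gaussian matrix with $2n$ rows is almost surely invertible.

\begin{table}[ht]\centering
\begin{tabular}{l|cccc}
&a&b&c&d\\ \hline
penalty&separable&separable&joint&joint\\
zero divergence imposed&no&yes&no&yes\\
measurements&$\Theta(n)$&$\Theta(\log^{9/2}n)$&$\Theta(n)$&$\Theta(n)$
\end{tabular}
\caption{Number of Gaussian measurements needed to recover the single loop exactly with high probability, as $n\to\infty$.}
\label{resulttable}
\end{table}

The failure of the unconstrained methods can be quantified. Let $K$ be any matrix with $1\leq m\leq n/4$ rows, and take noise-free data. As $\max(|a|,|b|)=\frac12(|a+b|+|a-b|)$, both (a) and (c) are basis pursuit problems. Each therefore has a solution $\hat J$ that uses at most $m$ of the scalar basis functions.

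Let $j\geq1$ be the smallest integer with $4^j\geq m$. On the squares of side $2^{-j}N\geq2$, the loop has $2\cdot4^j$ coefficients of modulus $4^{-j}$, each on a different scalar wavelet. At least $4^j$ of them are absent from $\hat J$, so that $\|\hat J-J\|\geq2^{-j}\geq1/(2\sqrt m)$. Since $\|J\|^2\leq\frac83$, we obtain
\begin{displaymath}
\frac{\|\hat J-J\|}{\|J\|}\geq\frac1{4\sqrt m}.
\end{displaymath}

With $m=\lceil C\log^{9/2}n\rceil$ Gaussian measurements and $n$ large, methods (a) and (c) thus have sparse solutions with a relative error of at least $c\log^{-9/4}n$. From the same data, with high probability, method (b) returns the exact current, with about a third of its coefficients non-zero. In this example the loss of sparsity that comes with the constraint is what makes exact recovery possible.

\end{document}
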